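# Worst-Case Sensitivity to Serial Dependency: A Direct Approach

Claude

*Autonomous unpublished manuscript*

## Abstract

Consider a bounded cost function of finitely many i.i.d. inputs. Replace the inputs by a stationary Markov chain with the same marginal, whose consecutive states have Pearson's $\phi^2$-coefficient at most $\eta$. Lam showed that, when a certain interaction variance is positive, the largest and smallest expected costs have explicit second order expansions in $\sqrt\eta$, with remainder $O(\eta^{3/2})$. We give a short proof of this theorem under the same assumptions. It compares every feasible model with one explicit model, using the Cauchy–Schwarz inequality and the completion of a square. No duality or fixed point argument is needed, and the remainder comes with explicit constants. Separately, for bounded costs and dependency orders below the time horizon, we show that Lam's bounds for higher order dependency are tight to first order.

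## 1 Introduction

Simulation models are often driven by i.i.d. inputs even when the real inputs are serially dependent. Lam [5, 7] proposed measuring the resulting error by optimizing the expected output over all stationary Markov inputs that have the given marginal and a limited amount of dependency. His main result, Theorem 1 in both the manuscript [5] and the journal version [7], expands the optimal values to second order as the dependency vanishes. It assumes a fixed time horizon, a bounded cost and a positive interaction variance.

The optimization is non-convex in general, because the same transition density enters the objective at every time step. The proof in [5] deals with this by characterizing the optimizer. It relaxes the problem to a Lagrangian, builds a contraction on a product of function spaces, and shows that a symmetrized objective increases along an associated iteration. It then returns to the constrained problem, expands the fixed point, and inverts the relation between the multiplier and the dependency level.

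We show that the optimizer is not needed. Write the density of two consecutive states as $1+U$. The objective is then a polynomial in $U$, and $U$ lies in an $L_2$-ball of radius $\varepsilon=\sqrt\eta$. Two observations complete the proof.

The first is that each term of the polynomial is controlled by the $L_2$-norm, although $U$ may be unbounded. The factors at even times are independent, and so are those at odd times, so a single Cauchy–Schwarz inequality suffices. Terms of degree three or more are therefore $O(\varepsilon^3)$.

The second is that the linear term has an explicit maximizer $U^*$, and leaving it is costly. Moving a distance $d$ from $U^*$ loses at least a multiple of $d^2/\varepsilon$ in the linear term, and gains at most a multiple of $\varepsilon d$ in the quadratic term. The net gain is at most $O(\varepsilon^3)$, so both coefficients of the expansion can be read off at $U^*$.

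Sections 3 and 4.1–4.3 contain the whole proof, and they rely on no result from the literature. Section 4.4 records some complements, and Section 5 treats higher order dependency by a separate argument.

We end the introduction with the sources of these ideas. The formulation, the coefficients, the projection property of the residual and the likelihood ratio representation are all from [5], and we reprove what we use. The fixed point technique in [5] comes from [6]. He and Lam [4] expand smooth functionals over divergence balls around an empirical distribution, through a fixed point equation derived from the optimality conditions. For linear objectives, solving the $\chi^2$-problem by Cauchy–Schwarz is familiar; see Duchi and Namkoong [2]. Our Lemma 1 is an elementary case of Finner's inequality [3]. Balancing quadratic growth against a Lipschitz perturbation is a standard device in perturbation analysis; see Bonnans and Shapiro [1, Section 4.4]. For Wasserstein balls, under smoothness and concavity assumptions, Sauldubois [8, Proposition 3.4] also finds the second order term by evaluating at the first order optimal direction. Our contribution is to show that these elementary tools give Lam's theorem in full.

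## 2 Problem Framework

Let $\mu$ be a probability measure on a measurable space $\mathcal X$, and fix a horizon $T\ge2$. Under the benchmark $P_0=\mu^{\otimes T}$, the inputs $\mathbf X_T=(X_1,\dots,X_T)$ are i.i.d. The cost $h:\mathcal X^T\to\mathbb R$ is measurable, with $m:=\sup|h|<\infty$. We often abbreviate $h(\mathbf X_T)$ to $h$.

As in [5], a process is called *$p$-dependent* if it is Markov of order $p$. The $\phi^2$-coefficient of a bivariate law is its $\chi^2$-distance from the product of its marginals. The programs of interest, over laws $P_f$ on $\mathcal X^T$, are

$$
\begin{aligned}
\max/\min\quad & E_f[h(\mathbf X_T)]\\
\text{subject to}\quad & \phi^2(P_f(X_{t-1},X_t))\le\eta\\
& \mathbf X_T\text{ is stationary and 1-dependent under }P_f\\
& X_t\sim\mu\text{ under }P_f,\qquad P_f\ll P_0 .
\end{aligned}
\tag{1}
$$

Optimal values are understood as suprema and infima. Their attainment plays no part in the proof and is addressed in Section 4.4.

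Let $X,Y$ be independent with law $\mu$. We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $L_2(\mu\otimes\mu)$, and $\|\cdot\|_\infty$ for the supremum norm. Put $\varepsilon=\sqrt\eta$ and

$$
\mathcal M=\{U\in L_2(\mu\otimes\mu): E_0[U|X]=E_0[U|Y]=0\},
\qquad
\mathcal U_\varepsilon=\{U\in\mathcal M: U\ge-1,\ \|U\|\le\varepsilon\}.
$$

Thus $U\in\mathcal U_\varepsilon$ says exactly that $1+U$ is a probability density with respect to $\mu\otimes\mu$, with both marginals equal to $\mu$ and with $\phi^2$-coefficient $\|U\|^2\le\eta$.

## 3 A Warm-Up: Two Variables

When $T=2$ the objective is affine in $U$. We solve this case while keeping track of the loss at a suboptimal $U$.

**Proposition 1.** *Let $H:\mathcal X^2\to\mathbb R$ be bounded and measurable, and define its residual*

$$
R(x,y)=H(x,y)-E_0[H(x,Y)]-E_0[H(X,y)]+E_0[H(X,Y)].\tag{2}
$$

*Suppose that $\sigma:=\|R\|>0$ and $0<\varepsilon\le\sigma/\|R\|_\infty$. Then $U^*:=\varepsilon R/\sigma$ lies in $\mathcal U_\varepsilon$ and satisfies $\langle H,U^*\rangle=\sigma\varepsilon$. Moreover,*

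$$
\langle H,U\rangle\le\sigma\varepsilon-\frac{\sigma}{2\varepsilon}\|U-U^*\|^2\qquad\text{for all }U\in\mathcal U_\varepsilon.\tag{3}
$$

*Proof.* Integrating (2) in either variable gives zero, so $R\in\mathcal M$. Also $\|U^*\|=\varepsilon$ and $|U^*|\le1$, so $U^*\in\mathcal U_\varepsilon$. The difference $H-R$ is a function of $x$ plus a function of $y$, and is therefore orthogonal to $\mathcal M$. Hence, for $U\in\mathcal U_\varepsilon$,

$$
\langle H,U\rangle=\langle R,U\rangle=\frac\sigma\varepsilon\langle U^*,U\rangle
=\frac{\sigma}{2\varepsilon}\left(\varepsilon^2+\|U\|^2-\|U-U^*\|^2\right).
$$

This equals $\sigma\varepsilon$ at $U=U^*$, and it gives (3) because $\|U\|\le\varepsilon$. $\square$

Taking $H=\pm h$ recovers the bivariate optimal values $E_0h\pm\sigma\sqrt\eta$ of [5, Proposition 1]. The negative square in (3) is what will handle longer horizons.

## 4 Sensitivity to 1-Dependence

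### 4.1 Main Result and an Equivalent Formulation

From now on, $H$ denotes Lam's symmetrization of the cost,

$$
H(x,y)=\sum_{t=2}^T E_0[h\mid X_{t-1}=x,\ X_t=y],
$$

where each conditional expectation is obtained by integrating out the other coordinates. Let $R$ be its residual (2). Both functions are bounded. Since $R$ has mean zero, $\sigma=\|R\|$ is the standard deviation of $R(X,Y)$.

**Theorem 1** (Lam [5, 7]). *Let $h$ be bounded and $\sigma^2=\mathrm{Var}_0(R(X,Y))>0$. As $\eta\to0$, the optimal values of (1) satisfy*

$$
\begin{aligned}
\max E_fh&=E_0h+\sigma\sqrt\eta+\kappa\eta+O(\eta^{3/2}),\\
\min E_fh&=E_0h-\sigma\sqrt\eta+\kappa\eta+O(\eta^{3/2}),
\end{aligned}
$$

*where*

$$
\kappa=\frac1{\sigma^2}\sum_{2\le s<t\le T}E_0\big[R(X_{s-1},X_s)\,R(X_{t-1},X_t)\,h(\mathbf X_T)\big].
$$

We first rewrite (1) in terms of $U$. For any function $U$ on $\mathcal X^2$, put $U_t=U(X_{t-1},X_t)$.

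**Proposition 2.** *The feasible laws in (1) are exactly those with $dP_f/dP_0=\prod_{t=2}^T(1+U_t)$ for some $U\in\mathcal U_\varepsilon$. Hence (1) is equivalent to optimizing*

$$
F(U)=E_0\Big[h\prod_{t=2}^T(1+U_t)\Big]\qquad\text{over }U\in\mathcal U_\varepsilon.\tag{4}
$$

*Proof.* If $P_f$ is feasible, its consecutive pairs have a common density $1+U$ with $U\in\mathcal U_\varepsilon$. As $X_{t-1}\sim\mu$, the conditional density of $X_t$ given $X_{t-1}$ is $1+U(X_{t-1},\cdot)$. By the Markov property, this is also its conditional density given $X_1,\dots,X_{t-1}$. Multiplying over $t$ gives the product.

Conversely, let $U\in\mathcal U_\varepsilon$. Then $1+U$ is nonnegative and integrates to one in each variable. Integrating out variables from either end shows that the product is a probability density, under which each block $(X_s,\dots,X_t)$ has density $\prod_{j=s+1}^t(1+U_j)$. This law is therefore stationary and Markov, with marginal $\mu$ and pair density $1+U$. $\square$

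### 4.2 A Bound on Products

**Lemma 1.** *For any $S\subseteq\{2,\dots,T\}$ and any functions $V^{(t)}\in L_2(\mu\otimes\mu)$, $t\in S$,*

$$
E_0\Big|\prod_{t\in S}V^{(t)}(X_{t-1},X_t)\Big|\le\prod_{t\in S}\|V^{(t)}\|.
$$

*Proof.* Split the product as $Z_{\rm even}Z_{\rm odd}$ according to the parity of $t$. Within each part, the factors involve disjoint pairs of coordinates, so they are independent under $P_0$. By Cauchy–Schwarz,

$$
E_0|Z_{\rm even}Z_{\rm odd}|\le\big(E_0Z_{\rm even}^2\;E_0Z_{\rm odd}^2\big)^{1/2}=\prod_{t\in S}\|V^{(t)}\|.\qquad\square
$$

### 4.3 The Asymptotic Expansion

*Proof of Theorem 1.* Let $0<\varepsilon\le\sigma/\|R\|_\infty$; in particular $\varepsilon\le1$. Multiply out the product in (4). The linear part is $\sum_tE_0[hU_t]=\langle H,U\rangle$, by conditioning on $(X_{t-1},X_t)$ in each summand. Thus

$$
F(U)=E_0h+\langle H,U\rangle+B(U,U)+\rho(U),
\qquad
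B(U,V):=\sum_{2\le s<t\le T}E_0[hU_sV_t],
\tag{5}
$$

where $\rho(U)$ collects the terms with at least three factors $U_t$. Put $b=\binom{T-1}{2}m$ and $c=2^{T-1}m$. By Lemma 1, every term is integrable, and

$$
|B(U,V)|\le b\,\|U\|\,\|V\|,
\qquad
|\rho(U)|\le c\,\varepsilon^3\ \text{ when }\|U\|\le\varepsilon .
\tag{6}
$$

*Lower bound.* By Proposition 1, $U^*=\varepsilon R/\sigma$ is feasible and $\langle H,U^*\rangle=\sigma\varepsilon$. By the definition of $\kappa$, we have $B(U^*,U^*)=\kappa\varepsilon^2$. Hence

$$
F(U^*)\ge E_0h+\sigma\varepsilon+\kappa\varepsilon^2-c\,\varepsilon^3.\tag{7}
$$

*Upper bound.* Take any $U\in\mathcal U_\varepsilon$ and put $d=\|U-U^*\|$. By bilinearity and (6),

$$
B(U,U)-\kappa\varepsilon^2=B(U-U^*,U)+B(U^*,U-U^*)\le2b\varepsilon d .
$$

Substituting this and (3) into (5) gives

$$
F(U)-\big(E_0h+\sigma\varepsilon+\kappa\varepsilon^2\big)
\le 2b\varepsilon d-\frac{\sigma d^2}{2\varepsilon}+c\,\varepsilon^3
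\le\Big(\frac{2b^2}{\sigma}+c\Big)\varepsilon^3,
\tag{8}
$$

since the quadratic in $d$ is largest at $d=2b\varepsilon^2/\sigma$.

Inequalities (7) and (8) prove the expansion of the maximum. Replacing $h$ by $-h$ leaves $\sigma$ unchanged and reverses the sign of $\kappa$. The expansion of the minimum then follows from $\min E_fh=-\max E_f[-h]$. $\square$

### 4.4 Some Complements

*Explicit error bounds.* The proof shows that both remainders in Theorem 1 are at most $(c+2b^2/\sigma)\eta^{3/2}$ in absolute value whenever $\eta\le\sigma^2/\|R\|_\infty^2$. In this range, the stationary chain with transition kernel

$$
\big(1+\sqrt\eta\,R(x,y)/\sigma\big)\,\mu(dy)
$$

is feasible and comes within $(2c+2b^2/\sigma)\eta^{3/2}$ of the maximum. We have not tried to optimize the dependence on $T$.

*Attainment.* The argument in [5] also produces an optimal solution. This can be recovered without a fixed point, as we show in Appendix A.

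**Proposition 3.** *Under the assumptions of Theorem 1, each program in (1) has exactly one optimal solution for all sufficiently small $\eta>0$.*

## 5 Higher Order Dependency

For $p$-dependent inputs, [5, Theorems 3 and 4] gives an upper bound on the maximum and a lower bound on the minimum. We show that these bounds are asymptotic equalities. All densities and integrals in this section are with respect to products of $\mu$.

Fix $1\le p<T$. Let $P_f\ll P_0$ be stationary and $p$-dependent with marginal $\mu$. For $0\le k\le p$, let $g_k$ be the density of $k+1$ consecutive states, and let $\pi_k$ be the conditional density of a state given the preceding $k$. Thus $g_0=\pi_0=1$. For $k\ge1$, set

$$
q_k(x_0,\dots,x_k)=g_{k-1}(x_0,\dots,x_{k-1})\,\pi_{k-1}(x_k\mid x_1,\dots,x_{k-1}).
$$

This is the density of $k+1$ consecutive states under the $(k-1)$-dependent counterpart of $P_f$.

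Integrating out the first or the last variable turns both $g_k$ and $q_k$ into $g_{k-1}$. Where $q_k$ vanishes, one of these two marginals vanishes, and hence so does $g_k$, almost everywhere. With the convention $0/0=0$, the program in [5] is to optimize $E_fh$ over such laws subject to

$$
\phi_k^2:=\int\frac{(g_k-q_k)^2}{q_k}\le\eta_k,\qquad k=1,\dots,p.\tag{9}
$$

Let $A_j$ denote integration in the variable $x_j$, and define

$$
H_k(x_0,\dots,x_k)=\sum_{t=k+1}^TE_0[h\mid X_{t-k}=x_0,\dots,X_t=x_k],
\qquad
R_k=(I-A_0)(I-A_k)H_k .
$$

These $R_k$ are the residuals of [5, Theorem 4]. Put $\sigma_k=(\int R_k^2)^{1/2}$ and $\delta=\sum_{k=1}^p\sqrt{\eta_k}$.

**Theorem 2.** *Let $h$ be bounded and $1\le p<T$. As $\delta\to0$, the optimal values under (9) satisfy*

$$
\begin{aligned}
\max E_fh&=E_0h+\sum_{k=1}^p\sigma_k\sqrt{\eta_k}+O(\delta^{3/2}),\\
\min E_fh&=E_0h-\sum_{k=1}^p\sigma_k\sqrt{\eta_k}+O(\delta^{3/2}).
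\end{aligned}
$$

We linearize the objective by the familiar device of replacing one factor at a time.

**Lemma 2.** *Every law as above that satisfies (9) has $\int|q_k-1|\le T\delta$ for $1\le k\le p$, and*

$$
\Big|E_fh-E_0h-\sum_{k=1}^p\int(g_k-q_k)R_k\Big|\le2m(T\delta)^{3/2}.
$$

*Proof.* At time $t$, the law $P_0$ uses the transition $\pi_0$, while $P_f$ uses $\pi_{\min(t-1,p)}$. We pass from $P_0$ to $P_f$ in steps. For $k=1,\dots,p$ in turn, and for $t=k+1,\dots,T$ in increasing order, replace $\pi_{k-1}$ by $\pi_k$ at time $t$.

Let $Q$ and $Q'$ be the laws before and after step $(k,t)$, and let $W=(X_{t-k},\dots,X_t)$. Under both laws, the process up to time $t-1$ is the stationary $k$-dependent chain determined by $g_k$. Hence $W$ has density $q_k$ under $Q$ and $g_k$ under $Q'$. The factor that changes depends only on $W$, so

$$
\frac{dQ'}{dQ}=1+D,\qquad D=\frac{g_k(W)}{q_k(W)}-1,\qquad E_QD^2\le\eta_k .
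$$

The step moves the density by $E_Q|D|\le\sqrt{\eta_k}$ in $L_1$. Every intermediate density is therefore within $T\delta$ of $1$ in $L_1$. Taking the marginal of $W$ proves the first claim.

Let $G=E_Q[h|W]$ and $G_0=E_0[h|W]$, both chosen as functions of $W$ bounded by $m$. The variable $(G-G_0)(h-G_0)$ is bounded by $4m^2$ and has mean zero under $P_0$. Hence

$$
E_Q(G-G_0)^2=E_Q[(G-G_0)(h-G_0)]\le4m^2T\delta .
$$

By Cauchy–Schwarz, the increment $E_{Q'}h-E_Qh=E_Q[DG]$ differs from $E_Q[DG_0]=\int(g_k-q_k)G_0$ by at most $2m\sqrt{T\delta\,\eta_k}$. Summing over all steps gives the second claim with $H_k$ in place of $R_k$. Finally, $g_k-q_k$ integrates to zero in its first and in its last variable, so $H_k$ may be replaced by $R_k$. $\square$

*Proof of Theorem 2.* For every feasible law, Cauchy–Schwarz and the first claim of Lemma 2 give

$$
\int(g_k-q_k)R_k\le\sqrt{\eta_k}\Big(\int q_kR_k^2\Big)^{1/2}\le\sqrt{\eta_k}\big(\sigma_k+\|R_k\|_\infty\sqrt{T\delta}\big).
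$$

The second claim then yields the upper bound on the maximum.

For the lower bound, we construct $g_1,\dots,g_p$ recursively. Given $g_0,\dots,g_{k-1}$, form $q_k$ as above and set

$$
g_k=q_k+a_kR_k,\qquad a_k=\sqrt{\eta_k}\Big(\int R_k^2/q_k\Big)^{-1/2},
$$

taking $a_k=0$ if $\sigma_k=0$. Each $R_k$ is bounded, so induction shows that $q_k$ and $g_k$ equal $1+O(\delta)$ uniformly, and that $a_k\sigma_k^2=\sigma_k\sqrt{\eta_k}\,(1+O(\delta))$. In particular, $q_k$ and $g_k$ are positive for small $\delta$.

Since $A_0R_k=A_kR_k=0$, integrating out either end variable of $g_k$ gives $g_{k-1}$. Thus $g_p$ defines a stationary $p$-dependent law with block densities $g_0,\dots,g_p$. It satisfies (9) by the choice of $a_k$. For this law $\int(g_k-q_k)R_k=a_k\sigma_k^2$, and Lemma 2 gives the matching lower bound. The minimum follows on replacing $h$ by $-h$. $\square$

## 6 Concluding Remarks

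For a bounded cost with positive interaction variance, the chain that is worst to first order is already worst up to $O(\eta^{3/2})$. This is why Theorem 1 can be proved without locating the exact optimizer. We have used boundedness of the cost to keep the explicit perturbation feasible, and independence under the benchmark to bound the products and compute the residual. Unbounded costs, dependent benchmarks and horizons that grow as $\eta\to0$ are not treated here.

## A Proof of Attainment

*Proof of Proposition 3.* It suffices to treat the maximum. By Lemma 1, $F$ is a finite sum of bounded multilinear forms on $L_2(\mu\otimes\mu)$, evaluated on the diagonal. It is therefore smooth, and its second derivative has norm at most some constant $C$ on the unit ball. Also $F'(0)V=\langle R,V\rangle$ for $V\in\mathcal M$.

Put $V_0=R/\|R\|_\infty$ and $v=\|V_0\|\in(0,1]$, and let $\varepsilon\le v$. Take $U,U'\in\mathcal U_\varepsilon$, with midpoint $W$ and distance $d\le2\varepsilon$. The parallelogram law gives $\|W\|^2\le\varepsilon^2-d^2/4$, so $\|W\|\le\varepsilon-d^2/(8\varepsilon)$. Set $\lambda_0=d^2/(8\varepsilon v)\le1/2$. Since $V_0\in\mathcal M$ and $V_0\ge-1$, we have

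$$
W_\lambda:=(1-\lambda)W+\lambda V_0\in\mathcal U_\varepsilon\qquad\text{for }0\le\lambda\le\lambda_0 .
$$

Along this segment, for small $\varepsilon$ and uniformly in $U,U'$,

$$
\frac{d}{d\lambda}F(W_\lambda)\ge\langle R,V_0-W\rangle-2C\varepsilon\ge\sigma v-(\sigma+2C)\varepsilon\ge\frac{\sigma v}{2}.
$$

Taylor's theorem also gives $F(W)\ge\frac12(F(U)+F(U'))-Cd^2/8$. Therefore

$$
\sup_{\mathcal U_\varepsilon}F\ge F(W_{\lambda_0})\ge\frac{F(U)+F(U')}{2}+\Big(\frac{\sigma}{16\varepsilon}-\frac C8\Big)\|U-U'\|^2 .
$$

The last coefficient is positive for small $\varepsilon$. Hence every maximizing sequence is Cauchy, and there is at most one maximizer. As $\mathcal U_\varepsilon$ is closed and $F$ is continuous, a maximizer exists. $\square$

## References

[1] J. F. Bonnans and A. Shapiro. *Perturbation Analysis of Optimization Problems*. Springer, 2000.

[2] J. Duchi and H. Namkoong. Variance-based regularization with convex objectives. *Journal of Machine Learning Research*, 20(68):1–55, 2019.

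[3] H. Finner. A generalization of Hölder's inequality and some probability inequalities. *Annals of Probability*, 20(4):1893–1901, 1992.

[4] S. He and H. Lam. Higher-order expansion and Bartlett correctability of distributionally robust optimization. arXiv:2108.05908, 2021.

[5] H. Lam. Sensitivity to serial dependency of input processes: A robust approach. Manuscript, Boston University. Earlier version of [7].

[6] H. Lam. Robust sensitivity analysis for stochastic systems. *Mathematics of Operations Research*, 41(4):1248–1275, 2016. arXiv:1303.0326.

[7] H. Lam. Sensitivity to serial dependency of input processes: A robust approach. *Management Science*, 64(3):1311–1327, 2018. arXiv:1606.06645.

[8] N. Sauldubois. Higher-order sensitivity analysis of Wasserstein and adapted Wasserstein distributionally robust optimization problems. arXiv:2609.25345, 2026.
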